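# On the existence of approximate equilibria in stochastic Nash–Cournot games with nonsmooth prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravat and Shanbhag apply integration-free solvability conditions for stochastic quasi-variational inequalities to Nash–Cournot games with piecewise affine prices. We determine how far equilibrium existence extends when the price has convex kinks. Call a profile an $\alpha$-equilibrium if no firm can multiply its expected profit by more than $\alpha$. Consider $N\ge2$ firms with constant marginal costs, unconstrained nonnegative outputs, and a decreasing convex expected price with $s\ge2$ affine pieces. We show that the best factor that can be guaranteed lies between $\frac14N^{\theta_s}$ and $20N^{\theta_s}$, where $\theta_2=2/5$ and $\theta_s=(2s-3)/(2s-1)$ for $s\ge3$. As $s\to\infty$, this factor tends to exactly $N$. The lower bounds are realized by $s$ equally likely scenarios, each a linear-demand market with a unique equilibrium. For differentiable convex costs and any continuous nonincreasing price that eventually falls below all marginal costs, we prove that an $(N+2)$-equilibrium exists. If the strategy sets are coupled, no finite factor can be guaranteed, even for $N=s=2$.

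## 1 Introduction

**Motivation:** Ravat and Shanbhag [10] give solvability conditions for expectation-valued variational problems that can be checked one scenario at a time. Their quasi-variational application is a Nash–Cournot game with convex costs and a random price that is decreasing, convex and affine on each of $s$ intervals (Assumption 5 and Section 5.1 of the arXiv version).

To pass from a solution of the variational problem to an equilibrium, they use concavity of each firm's profit in its own output, quoting [6]. This property holds for concave prices, such as those produced by price caps, but fails at a convex kink. Their theorem also assumes lower semicontinuous generalized gradients, which excludes kinks. Our examples therefore limit its extensions and do not contradict its literal statement.

Convex kinks cannot be ignored, because uncertainty creates them.

**Example 1.** Two firms have marginal costs $1$ and $4$. At total output $X$, the price is $(18-28X)_+$ or $(8-2X)_+$, each with probability $1/2$. Each scenario is a linear duopoly with a unique equilibrium. The expected price is
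$$P(X)=\max\{13-15X,\ 4-X,\ 0\}.$$
An equilibrium must have a positive price, and must also be an equilibrium of the linear market given by the active piece. This leaves two candidates.

**(a)** At $(1/3,2/15)$, firm 1 earns $5/3$. It would earn $41/20$ by producing $3/2$.

**(b)** At $(3/2,0)$, firm 1 earns $9/4$. It would earn $12/5$ by producing $2/5$.

Both candidates solve the first-order variational inequality, yet the game has no pure equilibrium.

The gains in this example are small, so one might hope that existence survives up to a constant factor. We show that it does not, and we identify the factor that is needed.

**Contributions:** Let
$$\theta_2=\tfrac25,\qquad \theta_s=\tfrac{2s-3}{2s-1}\quad(s\ge3).$$

**(i) Lower bounds:** With $N$ firms, constant marginal costs and $s$ pieces, an $\alpha$-equilibrium can fail to exist whenever $1\le\alpha\le\frac14N^{\theta_s}$. With enough pieces, it can fail to exist for every $\alpha<N$ (Theorem 1). With coupled strategy sets of the kind allowed in [10], it can fail to exist for every finite $\alpha$ (Proposition 2).

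**(ii) A general existence theorem:** Suppose that outputs are unconstrained, costs are convex and differentiable, and almost every scenario price is continuous, nonincreasing and eventually below all marginal costs. Then an $(N+2)$-equilibrium exists (Theorem 3). For constant marginal costs the factor improves to $N$ (Proposition 6), which is optimal.

**(iii) The exact exponent for $s$ pieces:** For constant marginal costs and unconstrained outputs, a $20N^{\theta_s}$-equilibrium exists (Theorem 7). The lower bound is thus tight up to an absolute constant, uniformly in $N$ and $s$.

**Remark:** The lower bounds lie within the cost and price model of [10]. For nonlinear convex costs we determine the worst case over all $s$ up to an additive $2$, but not the exponent for each fixed $s$.

**Background and literature review:** Pure Cournot equilibria exist for concave prices and convex costs [12], for identical convex costs [8], and under curvature conditions such as Novshek's [9], log-concavity [1] and biconcavity [4]. It is classical that they can fail to exist otherwise [9], so Example 1 is only an illustration.

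Lagerlöf [7] observed that uncertainty and nonnegative prices make expected demand convex. He and Grimm [5] study the resulting multiplicity of equilibria. Einy et al. [3] give nonexistence examples under incomplete information. Tsitsiklis and Xu [13] bound the efficiency of first-order points under convex demand, and recent algorithms for nonconvex stochastic games also target first-order points [14].

The closest quantitative result that we know of is due to Christodoulou et al. [2]. For weighted congestion games with $n$ players, they prove that the factor $n$ is always achievable and that $\Omega(n/\ln n)$ can be necessary. Their constructions, like ours, set one large player against many small ones. We know of no earlier multiplicative existence guarantee, or growing lower bound, for the Cournot games considered here. Our existence proofs fix the total output and ask which individual outputs are compatible with it, a device that goes back to Selten [11] and is used in [9, 12].

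### 1.1 Formulation

There are $N\ge2$ firms. Firm $i$ chooses $x_i\ge0$, the total is $X=\sum_i x_i$, and the expected profit of firm $i$ is
$$u_i(x)=x_iP(X)-c_i(x_i),\qquad P(X)=\mathbb E[p(X;\omega)].$$
We measure profit relative to producing nothing, so $c_i(0)=0$. The best profit against a rival output $Y$ is
$$V_i(Y)=\sup_{y\ge0}\,\{yP(Y+y)-c_i(y)\}\ge0 .$$

**Definition ($\alpha$-equilibrium).** For $\alpha\ge1$, a profile $x$ is an *$\alpha$-equilibrium* if $V_i(X-x_i)\le\alpha u_i(x)$ for all $i$. In a generalized game, both $x_i$ and the deviation $y$ are restricted to a set $K_i(x_{-i})$ containing $0$.

A $1$-equilibrium is a pure Nash equilibrium, and no firm loses money at an $\alpha$-equilibrium. Generalized games appear only in Section 3.2.

Section 2 states the assumptions. Section 3 proves the lower bounds and Section 4 the existence theorems. Section 5 applies them to two stochastic models.

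## 2 Assumptions, examples, and background

### 2.1 Assumptions

**Assumption 1 (Costs and prices).**

(i) Each $c_i$ is convex, nondecreasing and continuously differentiable, with $c_i(0)=0$. We write $m_i=c_i'$ and $\underline m=\min_i m_i(0)$.

(ii) For each $X$, the price $p(X;\cdot)$ is integrable. Almost surely, $p(\cdot;\omega)$ is continuous and nonincreasing, and $\lim_{X\to\infty}p(X;\omega)<\underline m$.

These conditions require no evaluation of $P$. By dominated and monotone convergence, $P$ is continuous, nonincreasing and eventually below $\underline m$. Each $V_i$ is therefore finite and nonincreasing.

**Assumption 2 (Linear costs and $s$ pieces).** The marginal costs $m_i$ are constants, and $P$ is the maximum of at most $s$ *lines* $L_j(X)=b_j(A_j-X)$ with $b_j>0$.

### 2.2 Examples

**Model A (random piecewise affine prices).** As in [10], $p(\cdot;\omega)$ is convex and has at most $s$ strictly decreasing affine pieces. The breakpoints are deterministic, the coefficients are integrable and the intercepts are positive. Then $P$ has the same form. Every deterministic maximum of $s$ lines with positive intercepts is an instance.

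**Model B (linear demand with nonnegative prices).** There are $s$ scenarios, $p(X;\omega)=(a(\omega)-b(\omega)X)_+$ with $a,b>0$, and $\underline m>0$. Ordering the scenarios by $a/b$ shows that $P=\max\{0,L_1,\dots,L_s\}$.

Conversely, a nonzero function of this form has at most $s$ kinks on $(0,\infty)$, and is the sum of one function $(a-bX)_+$ per kink. After splitting terms if necessary, it is an average over $s$ equally likely scenarios. A firm that produces at a nonpositive price loses money, so truncating $P$ at zero changes neither the $V_i$ nor the $\alpha$-equilibria.

### 2.3 Background on best responses

Adding the same constant to $P$ and to every marginal cost changes no profit. When marginal costs are constant, we therefore normalize $0=m_1\le m_i$. Adding $1$ makes all costs positive again.

Under Assumption 2, maximizing along each line gives
$$V_i(Y)=\max_j v_{ij}(Y),\qquad v_{ij}(Y)=\frac{(L_j(Y)-m_i)_+^2}{4b_j}. \tag{1}$$

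## 3 Games without approximate equilibria

### 3.1 Uncoupled strategy sets

Our games have one cheap firm. On the first $s-1$ pieces, competition drives revenue down. The cheap firm then prefers the last piece, where the price is too low for its rivals. Once they leave, it prefers the first piece again.

**Theorem 1 (Lower bounds).** Let $N,s\ge2$ and $\alpha\ge1$. Suppose that either

(a) $\alpha\le\frac14N^{\theta_s}$, or

(b) $\alpha^2(\alpha/N)^{s-2}<1$.

Then some $N$-firm game satisfying Assumption 2 has no $\alpha$-equilibrium. In particular, this holds for every $\alpha<N$ once $s$ is large enough.

*Proof.* Put $\epsilon=\alpha/N$ and $\mu=\min\{1,16\epsilon\}$. Define
$$\gamma_j=\epsilon\mu\quad(j\le s-2),\qquad \gamma_{s-1}=\alpha\min\{\mu,256\alpha\epsilon^2\},\qquad\gamma_s=\alpha .$$
Their product $\gamma$ satisfies
$$\gamma\le\alpha^2\epsilon^{s-2},\qquad \gamma\le16^{s-1}\frac{\alpha^{2s-1}}{N^{2s-3}},\qquad\text{and, if }s=2,\quad\gamma\le\frac{256\alpha^5}{N^2}.$$
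Hence $\gamma<1$ under either hypothesis. Set $\Pi_1=1$ and $\Pi_{j+1}=\gamma^{-1/s}\gamma_j\Pi_j$. Then $\Pi_{s+1}=\Pi_1$ and
$$\Pi_{j+1}>\gamma_j\Pi_j\qquad(1\le j\le s). \tag{2}$$

For $M>1$, consider the game with
$$L_j(X)=\frac{4\Pi_j}{M^j}\Big(1-\frac X{M^j}\Big),\qquad m_1=0,\qquad m_2=\dots=m_N=L_s(0).$$
By (1),
$$v_{ij}(Y)=\Pi_j\Big(1-\frac Y{M^j}-\frac{m_iM^j}{4\Pi_j}\Big)_+^2, \tag{3}$$
and $m_iM^j\to0$ as $M\to\infty$ whenever $j<s$.

Suppose that $\alpha$-equilibria exist along a sequence $M\to\infty$. At each of them $X>0$, because $V_1(0)>0$. Also $P(X)\ge0$, because no firm loses money. Pass to a subsequence on which $P(X)=L_j(X)$ for a fixed $j$ and $1-X/M^j\to r\in[0,1]$. The revenue $XP(X)$ then tends to $4r(1-r)\Pi_j$.

If $j=s$, then $P(X)<L_s(0)$, so only firm 1 produces. Hence $\Pi_1\le V_1(0)\le\alpha u_1\le\alpha\Pi_s$, contrary to (2).

Now let $j<s$. Summing the equilibrium conditions gives
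$$\sum_iV_i(X)\le\alpha XP(X). \tag{4}$$
Using line $j$ in (4) gives $Nr^2\le4\alpha r(1-r)$ in the limit, so $r\le4\epsilon$. The limiting revenue is therefore at most $\mu\Pi_j$.

If $j\le s-2$, then (3) gives $v_{i,j+1}(X)\to\Pi_{j+1}$ for every firm. Now (4) yields $\Pi_{j+1}\le\epsilon\mu\Pi_j$, contrary to (2).

Finally, let $j=s-1$. Since $L_j(X)\ge0$,
$$b_jx_1^2/4\le v_{1j}(X-x_1)\le\alpha x_1P(X).$$
Thus $u_1\le4\alpha P(X)^2/b_j$, and this bound tends to $16\alpha r^2\Pi_j\le256\alpha\epsilon^2\Pi_j$. The profit $u_1$ is also at most the revenue. Since $\alpha u_1\ge v_{1s}(X)\to\Pi_s$, we obtain $\Pi_s\le\gamma_{s-1}\Pi_{s-1}$, again contrary to (2).

So there is no $\alpha$-equilibrium when $M$ is large. ∎

### 3.2 Coupled strategy sets

The constraint maps in [10] are continuous, with closed convex values that contain a common reference point. These properties give no approximation guarantee.

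**Proposition 2 (No finite factor for generalized games).** For every $\alpha\ge1$, there is a generalized duopoly with no $\alpha$-equilibrium that satisfies Assumption 2 with $s=2$ and has
$$K_1(x_2)=[0,\tfrac12+Mx_2],\qquad K_2(x_1)=[0,\infty)$$
for some $M>0$.

*Proof.* Fix $0<c<1/(4\alpha)$. Take $m_1=0$, $m_2=c$ and
$$P(X)=\max\{1-X,\ c(1-X/M)\}.$$
Suppose that $\alpha$-equilibria exist along a sequence $M\to\infty$ with $M\ge4$.

If $x_2=0$, then $X\le1/2$ and firm 2 can enter profitably. So $x_2>0$, which forces $P(X)\ge c$. Hence $X\le1-c$, $P(X)=1-X$ and $u_1\le1/4$.

Firm 1 may deviate to $y=M\min\{x_2,1/4\}$, earning at least $cy/2$. Thus $y\le\alpha/(2c)$, so $x_2\to0$ and $u_2\to0$. The condition $(1-c-x_1)^2/4\le\alpha u_2$ for firm 2 now gives $x_1\to1-c$. Consequently $u_1\to c(1-c)<1/(4\alpha)$.

By producing $1/2$, however, firm 1 earns at least $\frac12(\frac12-x_2)\to\frac14$. This is a contradiction. ∎

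## 4 Existence of approximate equilibria

If $P(0)\le\underline m$, the zero profile is an exact equilibrium. Throughout this section we assume $P(0)>\underline m$.

### 4.1 Convex costs and general prices

**Theorem 3 (Existence under convex costs).** Under Assumption 1, the game has an $(N+2)$-equilibrium.

We choose the total output by solving an auxiliary packing problem.

**Definition (Stack).** A *stack* gives each firm a width $y_i\ge0$ and a price interval $[\underline q_i,\overline q_i]$ such that
$$\underline m\le\underline q_i\le\overline q_i\le P\Big(\sum_ky_k\Big).$$
For $i\ne k$ we require $\overline q_i\le\underline q_k$ or $\overline q_k\le\underline q_i$. Let
$$f_i(y)=\int_0^y\big(\overline q_i-\max\{m_i(t),\underline q_i\}\big)_+\,dt .$$
This is the area of the part of $[0,y]\times[\underline q_i,\overline q_i]$ above the graph of $m_i$, and it is concave in $y$. The *value* of the stack is $\sum_i\sqrt{f_i(y_i)}$.

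The stacks form a compact set. The value is continuous and has a positive maximum. Among the maximizers, fix one with the least total width $X=\sum_iy_i>0$. By minimality, $y_i>0$ implies $f_i(y_i)>0$ and $m_i(y_i)\le\overline q_i$. Write
$$p^*=P(X),\qquad\delta(d)=P(X-d)-p^*,\qquad g_i(z)=zp^*-c_i(z).$$

We use the following *stretching* operation. Choose widths $y_i'\in[0,y_i]$ with $\sum_i y_i'\le X-d$, and numbers $\delta_i\ge0$ with $\sum_i\delta_i\le\delta(d)$. Lengthen interval $i$ by $\delta_i$, moving the higher intervals up to make room. The result is a stack. Moving an interval up cannot reduce its area, and the added strip lies above the graph of $m_i$. The new area of firm $i$ is therefore at least
$$f_i(y_i')+y_i'\delta_i. \tag{5}$$

Call $z\in[0,X]$ *safe* for firm $i$ if
$$(z-d)\,\delta(d)\le\int_{z-d}^z(p^*-m_i(t))\,dt\qquad(0\le d\le z). \tag{6}$$
This says that firm $i$, holding $z$ of the total $X$, cannot gain by reducing its output. Since $m_i$ is nondecreasing, the safe quantities form a closed interval $[0,h_i]$. By (6), $g_i$ is nonnegative and nondecreasing on this interval.

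**Lemma 4 (Reductions).** We have $y_i\le h_i$ for all $i$. Hence $\sum_ih_i\ge X$.

*Proof.* Suppose that (6) fails for $z=y_i$ and some $d$. Then
$$(y_i-d)\delta(d)>\int_{y_i-d}^{y_i}(p^*-m_i(t))\,dt\ge f_i(y_i)-f_i(y_i-d).$$
Reduce $y_i$ by $d$ and stretch interval $i$ by $\delta(d)$. By (5) the value increases, which is impossible. ∎

For $\Delta>0$, put
$$E_k(z,\Delta)=\int_z^{z+\Delta}\big(P(X+\Delta)-m_k(t)\big)_+\,dt .$$
If firm $k$ holds $z$ of the total $X$ and expands by $\Delta$, it earns at most $g_k(z)+E_k(z,\Delta)$. The function $E_k$ is nonincreasing in $z$.

**Lemma 5 (Expansions).** Let $z\in(0,X]$ satisfy $m_k(z)<p^*$. If $z\ge X/N$ or $z>h_k$, then $E_k(z,\Delta)\le(N+1)g_k(z)$ for every $\Delta>0$.

*Proof.* Put
$$q=m_k(z),\qquad \pi=p^*-q,\qquad F=\int_0^z(q-m_k(t))\,dt,$$
so that $g_k(z)=z\pi+F$. For each $i$ with $y_i>0$, let $t_i$ be the length of the part of its interval above $q$, and let $\sigma_i=y_it_i/f_i(y_i)$. Sums below run over these $i$. Note that $\sum_it_i\le\pi$, and define
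$$w=\sum_iy_i\min\{1,\sigma_i\}.$$

*(a) We have $w\le Nz$.* If $z\ge X/N$, this follows from $w\le X$. Suppose instead that $z>h_k$. Failure of (6) gives $d\in(0,z)$ with $(z-d)\delta(d)>d\pi$.

Put $\lambda=\delta(d)/\pi$ and consider
$$y_i'=\frac{y_i}{1+\lambda\sigma_i},\qquad \delta_i=\lambda t_i .$$
Then $\sum_i\delta_i\le\delta(d)$, and concavity gives $f_i(y_i')+y_i'\delta_i\ge f_i(y_i)$. If $\sum_i(y_i-y_i')\ge d$, stretching would produce a maximizer of smaller width. Therefore
$$d>\sum_iy_i\frac{\lambda\sigma_i}{1+\lambda\sigma_i}\ge\frac\lambda{1+\lambda}\,w .$$
It follows that $w<d+d\pi/\delta(d)<z$.

*(b) Cutting the stack at height $q$ costs at most $\sqrt{\pi w}$.* Replace every endpoint by its minimum with $q$. The area $f_i(y_i)$ falls by at most $y_it_i$, so its square root falls by at most
$$\min\Big\{\sqrt{y_it_i},\ \frac{y_it_i}{\sqrt{f_i(y_i)}}\Big\}=\sqrt{t_i\,y_i\min\{1,\sigma_i\}} .$$
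Sum over $i$ and apply the Cauchy–Schwarz inequality.

*(c) Conclusion.* Let $E=E_k(z,\Delta)$. We may assume $E>0$, so that $P(X+\Delta)>q$. In the cut stack, firm $k$ has area at most $F$. Replace its width by $\Delta$ and its interval by $[q,P(X+\Delta)]$. The total width is at most $X+\Delta$, so this is a stack. The new area of firm $k$ is at least $E$, because $\max\{m_k(t),q\}\le m_k(z+t)$.

Maximality of the original stack, together with (a), (b) and Cauchy–Schwarz, gives
$$\sqrt E\le\sqrt{Nz\pi}+\sqrt F\le\sqrt{(N+1)(z\pi+F)} .\qquad ∎$$

*Proof of Theorem 3.* Put $z_k=\min\{h_k,X/N\}$. We claim that
$$E_k(z_k,\Delta)\le(N+1)g_k(z_k)\qquad(\Delta>0).$$
If $m_k(z_k)\ge p^*$, the left side is zero. Otherwise apply Lemma 5, at $z=X/N$ when $h_k\ge X/N$, and with $z\downarrow h_k$ when $h_k<X/N$.

By Lemma 4, $\sum_kz_k\le X\le\sum_kh_k$. Choose $x_k\in[z_k,h_k]$ with $\sum_kx_k=X$. Each $x_k$ is safe, so no firm gains by reducing its output. An expansion earns at most
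$$g_k(x_k)+E_k(z_k,\Delta)\le g_k(x_k)+(N+1)g_k(z_k)\le(N+2)u_k(x).\qquad ∎$$

### 4.2 Constant marginal costs

From now on $0=m_1\le m_i$. We write $R(X)=XP(X)$ and $\Pi=\max R>0$.

**Proposition 6 (Existence with factor $N$).** Under Assumption 1 with constant marginal costs, the game has an $N$-equilibrium.

*Proof.* Let $X$ maximize $R$. Put $t_i=(1-m_i/P(X))_+$ and $T=\sum_it_i\in[1,N]$. For $w>0$ we have $P(wX)\le P(X)/w$.

Suppose that firm $i$ faces rival output $(1-t_i)X$ and brings the total to $wX$. Its profit is at most
$$\Pi\,\big(w-(1-t_i)\big)\big(w^{-1}-(1-t_i)\big)\le t_i^2\,\Pi,$$
because $w+w^{-1}\ge2$.

Set $x_i=t_iX/T$. Then $u_i(x)=t_i^2\Pi/T$, and
$$V_i(X-x_i)\le V_i((1-t_i)X)\le Tu_i(x).\qquad ∎$$

### 4.3 Prices with $s$ pieces

**Theorem 7 (Existence with the optimal exponent).** Under Assumption 2 with $s\ge2$, the game has a $20N^{\theta_s}$-equilibrium.

Set
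$$\beta=4N^{\theta_s},\qquad\alpha=5\beta,\qquad\epsilon=\beta/N .$$
If $\epsilon>1/4$, then $\alpha>N$ and Proposition 6 applies to the price $P$. So assume $\epsilon\le1/4$, and put
$$\eta=\max\{\epsilon,1/\beta\}\le\tfrac14,\qquad\kappa=\eta/\epsilon\ge1 .$$

Write $V=V_1$, $v_j=v_{1j}$ and $\pi_i(X)=P(X)-m_i$. Note that $V(0)=\Pi$. Define
$$\ell_i(X)=\frac{V_i(X)}{\beta\pi_i(X)},\qquad\Lambda(X)=\sum_i\ell_i(X),$$
with $\ell_i(X)=0$ when $\pi_i(X)\le0$. Thus $\ell_i(X)$ is the output that earns $V_i(X)/\beta$ at the price $P(X)$. Since $V_i\le(\pi_i)_+^2/(4\min_jb_j)$, the function $\Lambda$ is continuous and vanishes for large $X$.

Wherever $\pi_i>0$, the inequality $L_j\le P$ gives
$$\frac{L_j-m_i}{\pi_i}\le\frac{L_j}P\le1,\qquad\frac{v_{ij}}{\pi_i^2}\le\frac{v_j}{P^2},\qquad\frac{v_{ij}}{\pi_i}\le\frac{v_j}P. \tag{7}$$

**Lemma 8 (Reduction to the cheapest firm).** Let $x$ have total $X$ with $P(X)>0$. Suppose that $x_1\ge\ell_1(X)$ and that $\ell_i(X)/2\le x_i\le\ell_i(X)$ for $i\ge2$. If $V(X-x_1)\le\alpha x_1P(X)$, then $x$ is an $\alpha$-equilibrium.

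The proof is in the appendix.

*Proof of Theorem 7.* Suppose that there is no $\alpha$-equilibrium. We find a profile at which firm 1 earns very little, and then show that $s$ lines cannot produce so large a fall in profit.

**Step 1: a profile with low profit.** Put $\rho=4\Pi/\alpha$. We first observe that
$$R(X)\ge\rho/2\quad\Longrightarrow\quad\Lambda(X)>X. \tag{8}$$
If instead $\Lambda(X)\le X$, give $\ell_i(X)/2$ to each firm $i\ge2$ and the rest to firm 1. Then $x_1\ge\max\{X/2,\ell_1(X)\}$, so $\alpha x_1P(X)\ge\Pi$, and Lemma 8 gives an $\alpha$-equilibrium.

Let $X_0$ be the largest point with $R(X_0)\ge\rho$. Let $X_1$ be the first point beyond $X_0$ with $\Lambda(X_1)=X_1$. Since $R\ge\rho/2$ on $[X_0/2,X_0]$,
$$\Lambda(Z)\ge Z\qquad(X_0/2\le Z\le X_1). \tag{9}$$
Define
$$P_1=P(X_1)>0,\quad z=\ell_1(X_1),\quad Y=X_1-z,\quad n=X_1/z,\quad u=zP_1 .$$
The definition of $X_0$ gives $V(X_1)\le\rho$. Applying Lemma 8 to the profile $x_i=\ell_i(X_1)$, we obtain
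$$u=\frac{V(X_1)}\beta\le\frac{4\Pi}{5\beta^2},\qquad V(Y)>5\beta u. \tag{10}$$

**Step 2: flat and steep lines.** Call line $j$ *flat* if $b_jz^2\le\eta u$, and *steep* otherwise. Let $\widetilde V$ be the maximum of $v_j$ over the steep lines.

A line attaining $V(X_1)$ satisfies $\beta u\le P_1^2/(4b_j)$. Hence $b_jz^2\le u/(4\beta)$, and the line is flat. There are therefore at most $s-1$ steep lines.

By (1),
$$v_{ij}(Z)\le2v_{ij}(X_1)+b_jz^2/2\qquad(Z\ge Y). \tag{11}$$
With (10), this shows that every line attaining $V(Y)$ has $b_jz^2>6\beta u$.

Now $2\sqrt{v_j(Z)}$ is the positive part of an affine function of slope $-\sqrt{b_j}$. A line that is best at some $Z<Y$ therefore has $b_j$ at least as large as that of a line that is best at $Y$. Hence
$$Z\le Y\ \text{ and }\ v_j(Z)=V(Z)\quad\Longrightarrow\quad b_jz^2>6\beta u. \tag{12}$$
In particular, $\widetilde V=V$ on $[0,Y]$.

**Step 3: steep lines remain attractive.** Put $\bar\rho=(8n+2\kappa)u$. Call $Z$ *good* if $0\le Z\le Y$, or if $Y<Z\le X_1$ and $R(Z)\ge\bar\rho$. We claim that
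$$\widetilde V(Z)\ge\tfrac\epsilon2R(Z)\qquad\text{at every good }Z. \tag{13}$$

*Case $\Lambda(Z)<Z$.* By (8) and (9), $R(Z)<\rho/2$ and $Z<X_0/2$. Choose $k$ with $L_k(X_0)=P(X_0)$. Then
$$v_k(Z)\ge(X_0-Z)P(X_0)\ge\rho/2>R(Z).$$
This proves (13) if $Z\le Y$.

If $Z>Y$, then $z>X_0/2$, and it suffices to show that line $k$ is steep. By the choice of $X_0$, the derivative of $XL_k(X)$ at $X_0$ is nonpositive. Thus $b_kX_0\ge P(X_0)\ge P_1$, and $b_kz^2>u/2>\eta u$.

*Case $\Lambda(Z)\ge Z$.* If $Z\le Y$, then (7) gives
$$R(Z)\le\Lambda(Z)P(Z)\le V(Z)/\epsilon=\widetilde V(Z)/\epsilon .$$

If $Z>Y$, then $R(Z)\ge8X_1P_1$, so $P(Z)\ge8P_1$. Consider a firm with $\pi_i(Z)>0$. If a steep line attains $V_i(Z)$, then $\beta\ell_i(Z)P(Z)\le\widetilde V(Z)$ by (7). If a flat line $j$ attains it, then
$$m_i<L_j(Z)\le P_1+b_jz\le2P_1 .$$
In that case $\pi_i(Z)\ge P(Z)/2$, and (11) gives $\beta\ell_i(Z)P(Z)\le4V_i(X_1)+\eta u$.

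Sum over the firms, using $\sum_iV_i(X_1)\le\beta P_1\Lambda(X_1)=\beta nu$. We obtain
$$R(Z)\le\widetilde V(Z)/\epsilon+(4n+\kappa)u=\widetilde V(Z)/\epsilon+\bar\rho/2 .$$
Since $R(Z)\ge\bar\rho$, this proves (13).

**Step 4: each change of line loses at most a factor $\epsilon^2$.** At a good point $Z$ we have $\widetilde V(Z)>0$. Choose a steep line $j$ attaining it, and put
$$\Pi_j=v_j(0)=b_jA_j^2/4,\qquad Z^+=(1-\epsilon)A_j .$$
Combining (13) with $R(Z)\ge ZL_j(Z)$ gives $A_j\ge(1+2\epsilon)Z$. Hence $Z^+>Z$. Moreover,
$$R(Z^+)\ge3\epsilon\Pi_j,\qquad v_j(Z^+)=\epsilon^2\Pi_j\ge\epsilon^2\widetilde V(Z). \tag{14}$$
If $Z^+$ is good, then (13) and (14) give
$$\widetilde V(Z^+)>v_j(Z^+)\ge\epsilon^2\widetilde V(Z).$$
The steep line chosen at $Z^+$ then has a strictly smaller coefficient $b$ than line $j$.

Start at $Z=0$, and replace $Z$ by $Z^+$ as long as $Z^+$ is good. There are at most $s-1$ steep lines, so there are at most $s-2$ replacements. We end with a good point $Z$ and its line $j$ such that $Z^+$ is not good and
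$$v_j(Z)\ge\epsilon^{2s-4}\,\Pi. \tag{15}$$

**Step 5: the last line has small value.** We first show that
$$\Pi_j\le\bar\rho/(3\epsilon). \tag{16}$$
If $Z^+\le X_1$, then $R(Z^+)<\bar\rho$, and (16) follows from (14).

If $Z^+>X_1$, then $P_1\ge L_j(X_1)\ge\epsilon b_jX_1$ and $A_j\le X_1+P_1/b_j$. Steepness means $P_1^2/b_j<u/\eta$. Hence
$$\Pi_j\le\tfrac12\big(b_jX_1^2+P_1^2/b_j\big)\le\frac{(n+1)u}{2\epsilon},$$
which again gives (16).

If $n\le10\kappa$, then (16) gives $v_j(Z)\le\Pi_j\le28\kappa u/\epsilon$.

If $n>10\kappa$, then $\bar\rho\le9nu$ and $A_j>Z^+>Y\ge0.9\,nz$. By (16),
$$b_jz^2=\frac{4\Pi_jz^2}{A_j^2}\le\frac{15u}{\epsilon n}\le\frac{2u}\eta\le2\beta u .$$
So (12) forces $Z>Y$, and (11) gives
$$v_j(Z)\le\frac{P_1^2}{2b_j}+\frac u\eta\le\frac{2u}\eta .$$

In both cases $v_j(Z)\le28\kappa u/\epsilon$. Combine this with (10) and (15), noting that $1/\kappa=\min\{1,\beta\epsilon\}$. The result is
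$$\beta^2\epsilon^{2s-3}\min\{1,\beta\epsilon\}<23 .$$
For $s\ge3$ we have $\beta\epsilon\ge1$, and the left side equals $4^{2s-1}$. For $s=2$ it equals $\min\{64N^{1/5},4^5\}$. Both exceed $23$, a contradiction. ∎

## 5 Examples revisited

**Corollary 9 (Best guarantees in Models A and B).** Consider either model with $N\ge2$ firms and unconstrained nonnegative outputs.

(a) For $s\ge2$, let $\alpha(N,s)$ be the infimum of the $\alpha$ for which every instance with constant marginal costs has an $\alpha$-equilibrium. Then
$$\tfrac14N^{\theta_s}\le\alpha(N,s)\le\min\{N,\,20N^{\theta_s}\},\qquad\lim_{s\to\infty}\alpha(N,s)=N .$$

(b) If $s$ is unrestricted and the costs satisfy Assumption 1(i), the corresponding infimum lies in $[N,N+2]$.

*Proof.* Both models satisfy Assumption 1. With linear costs they also satisfy Assumption 2, once the truncation in Model B is removed. The upper bounds follow from Theorem 3, Proposition 6 and Theorem 7.

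For the lower bounds, add $1$ to the price and to all marginal costs in the games of Theorem 1. Section 2.2 then realizes these games in either model. ∎

For constant marginal costs, two, three and four scenarios thus give worst-case factors of order $N^{2/5}$, $N^{3/5}$ and $N^{5/7}$. On the order of $\log N$ scenarios already force a factor proportional to $N$. In these Model B instances every scenario has a unique equilibrium, so the loss is caused entirely by taking the expectation.

## 6 Concluding remarks

For convex kinked prices, solvability of the first-order problem does not imply the existence of an equilibrium, even up to a constant factor. A guarantee that needs no integration does survive for unconstrained outputs, and its best factor lies between $N$ and $N+2$. None survives for general coupled constraints.

Two questions remain for nonlinear convex costs. We do not know whether $N+2$ can be lowered to $N$, or whether the exponent for $s$ pieces is still $\theta_s$.

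## 7 Appendix

**Proof of Lemma 8.** Firm 1 satisfies its condition by hypothesis. A firm with $\pi_i(X)\le0$ has $x_i=0$ and $V_i(X)=0$, so it satisfies its condition too.

For a firm with $\pi_i=\pi_i(X)>0$ and a line $j$, put
$$r_i=\frac{L_j(X)-m_i}{\pi_i},\qquad \tau_i=\frac{b_jx_i}{\pi_i}>0 .$$
By (1),
$$\frac{v_{ij}(X-x_i)}{u_i(x)}=\phi(r_i,\tau_i),\qquad\text{where }\phi(r,\tau)=\frac{(r+\tau)_+^2}{4\tau}.$$
By (7) and the bounds on $x$, we have $r_i\le r_1\le1$ and $\tau_i\le\tau_1$.

On the region $r\le1\le\tau$, the function $\phi$ is nondecreasing in both arguments. So if $\tau_i\ge1$, then $\phi(r_i,\tau_i)\le\phi(r_1,\tau_1)\le\alpha$.

If $\tau_i<1$, we use $u_i(x)\ge V_i(X)/(2\beta)$ to obtain
$$\phi(r_i,\tau_i)\le\frac{(r_i)_+^2}{2\tau_i}+\frac{\tau_i}2=\frac{2v_{ij}(X)}{u_i(x)}+\frac{\tau_i}2\le4\beta+\frac12\le\alpha .\qquad ∎$$

## References

[1] R. Amir, Cournot oligopoly and the theory of supermodular games, *Games Econ. Behav.* 15 (1996).

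[2] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças and C. Waldmann, Existence and complexity of approximate equilibria in weighted congestion games, arXiv:2002.07466.

[3] E. Einy, O. Haimanko, D. Moreno and B. Shitovitz, On the existence of Bayesian Cournot equilibrium, *Games Econ. Behav.* 68 (2010), 77–94.

[4] C. Ewerhart, Cournot games with biconcave demand, *Games Econ. Behav.* 85 (2014).

[5] V. Grimm, Cournot competition under uncertainty, working paper, University of Cologne, 2008.

[6] B. F. Hobbs and J.-S. Pang, Nash–Cournot equilibria in electric power markets with piecewise linear demand functions and joint constraints, *Oper. Res.* 55 (2007).

[7] J. Lagerlöf, Insisting on a non-negative price: oligopoly, uncertainty, welfare, and multiple equilibria, *Int. J. Ind. Organ.* 25 (2007).

[8] M. McManus, Equilibrium, numbers and size in Cournot oligopoly, *Yorkshire Bull. Econ. Soc. Res.* 16 (1964).

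[9] W. Novshek, On the existence of Cournot equilibrium, *Rev. Econ. Stud.* 52 (1985).

[10] U. Ravat and U. V. Shanbhag, On the existence of solutions to stochastic quasi-variational inequality and complementarity problems, *Math. Program.* 165 (2017), 291–330; arXiv:1306.0586.

[11] R. Selten, *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie*, Springer, 1970.

[12] F. Szidarovszky and S. Yakowitz, A new proof of the existence and uniqueness of the Cournot equilibrium, *Int. Econ. Rev.* 18 (1977).

[13] J. N. Tsitsiklis and Y. Xu, Efficiency loss in a Cournot oligopoly with convex market demand, arXiv:1203.6675.

[14] Z. Xiao and U. V. Shanbhag, Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games, arXiv:2603.00934.
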